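\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\title{The reproduction number of non-stationary Gaussian Hawkes kernels and sharp constants for planar Kakeya maximal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hawkes model of an epidemic can be made non-stationary by attaching a Gaussian ellipse to each location and letting two locations interact through the overlap of their Gaussians. In the COVID-19 model of Dong et al., all ellipses have the same area and axis ratio at most $U$. We ask how far their arrangement alone can raise the reproduction number. The largest possible factor is $\frac{4}{e\pi^3}\log^2U+O(\log U)$, and ellipses with a common focus attain it up to the error term. For weak anisotropy, the excess is quadratic in $U-1$. The worst case is the squared norm of a Kakeya-type maximal operator, and our method also determines the leading constants in the planar theorems of C\'ordoba and Str\"omberg. The maximal operator over rectangles of eccentricity $U$ has $L^2$ norm $(2+o(1))\log U$, or $\sqrt{(2+o(1))\log U}$ if their size is fixed.
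\end{abstract}

\section{Introduction}

The first question about a fitted epidemic model is usually whether it is subcritical. For a stationary Hawkes process, the answer is given by the integral of the triggering kernel. For a non-stationary process, it also depends on where the new cases occur, and the relevant quantity is a spectral radius.

Dong et al.\ (2023) model individual COVID-19 cases in Cali, Colombia, with a spatial kernel $\upsilon(s,s')=\langle\phi_s,\phi_{s'}\rangle$. Here $\phi_s$ is a mixture of Gaussian densities centered at $s$, and neural networks choose the focus points of their ellipses. Every $\phi_s$ has mass one and every ellipse has the same area. This suggests that the networks control where infection travels, while the temporal kernel controls how much of it there is.

In this paper, we determine how far that separation holds. Let $\rho^*(U)$ be the largest factor by which a field of ellipses with axis ratio at most $U$ can multiply the reproduction number. The estimates of Dong et al.\ (2023) imply $\rho^*(U)\le U$. We prove that $\rho^*(U)-1$ is comparable to $\log^2U$ for all $U>1$, find the exact constant as $U\to\infty$, and exhibit an asymptotically extremal field. Finding this constant requires an asymptotically exact form of the planar Kakeya maximal inequality, which we prove for both Gaussians and rectangles.

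After a review of the literature, Section~\ref{sec:model} defines the reproduction number and reduces the question to a maximal inequality. Section~\ref{sec:method} gives the norms of the maximal operators, and Section~\ref{sec:main} answers the question. Section~\ref{sec:cali} applies the answer to the Cali model, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\paragraph{Related work.}
The ellipse parameterization comes from Higdon et al.\ (1999). The branching description of Hawkes processes is due to Hawkes and Oakes (1974), and the definition of the reproduction number as a spectral radius to Diekmann et al.\ (1990). We know of no earlier study of this radius over fields of ellipses.

C\'ordoba (1977) proved that the maximal operator over rectangles of one size and eccentricity $U$ has $L^2$ norm $O(\sqrt{\log U})$. When all sizes are allowed, the norm is $O(\log U)$; see Str\"omberg (1978), Barrionuevo (1996) and, for arbitrary directions, Katz (1999). Radial examples show that both orders are sharp. Once the link with maximal functions is made, these results give $\rho^*(U)=O(\log^2U)$. Later refinements vary the eccentricity (Barrionuevo and Oliveira, 2008), restrict the directions (Orponen and Roy, 2026) or prescribe the midpoints (Liu et al., 2027). Their estimates hold up to unspecified factors. Exact norms are known for some one-dimensional maximal operators (Grafakos and Montgomery-Smith, 1997), but to our knowledge the leading constants in the theorems of C\'ordoba and Str\"omberg have not been determined.

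Several of our tools are classical. The expansion of a variable kernel in angular harmonics goes back to Calder\'on and Zygmund (1955). Square functions were used for directional maximal operators by Nagel et al.\ (1978), and Fourier analysis with Sobolev embedding was used for the planar Kakeya function by Bourgain (1991). Our test functions are weighted versions of the usual example $1/|x|$. The new step is a passage from the supremum over lengths to a square function that loses nothing in the leading constant.

\section{Model description and preliminary analysis}
\label{sec:model}

Let $\cS\subset\R^2$ be a bounded region of positive area. The spatial kernel is
\[
\upsilon(s,s')=\langle\phi_s,\phi_{s'}\rangle,\qquad
\phi_s=\sum_{r=1}^Rw_s^{(r)}\kappa_s^{(r)},\qquad w_s^{(r)}\ge0,\quad\sum_rw_s^{(r)}=1,
\]
where each $\kappa_s^{(r)}$ is a Gaussian density with mean $s$. Its covariance is built from an ellipse with area $A$ and focus points $\pm\bm\psi_s$, $|\bm\psi_s|\le c$, dilated by a factor $\tau_z$. We take $\tau_z\sqrt{A/\pi}$ as the unit of length. The admissible covariances are then exactly those with eigenvalues $\ell^2$ and $\ell^{-2}$, where
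\[
1\le\ell^2\le U=\frac{\sqrt{4A^2+c^4\pi^2}+c^2\pi}{2A}.
\]
Thus $U$ is the largest axis ratio. Weights and covariances may be any measurable functions of $s$.

Let $b$ be the integral of the temporal kernel. A case at $s'$ produces a Poisson process of new cases on $\cS$ with intensity $b\,\upsilon(\cdot,s')$. Let $K$ be the operator on $L^2(\cS)$ with kernel $\upsilon$, and let $\rho(\upsilon)=\|K\|$. The reproduction number is $b\rho(\upsilon)$. We define
\[
\rho^*(U)=\sup\rho(\upsilon),
\]
with the supremum over all regions, all $R$, and all admissible fields. If the field does not depend on $s$, then $K$ is a restricted convolution with a probability density and $\rho(\upsilon)\le1$. Any excess over one is therefore caused by non-stationarity.

Dong et al.\ (2023, proof of Proposition 1) show that $\int\upsilon(u,s)\,du\le U$, and Schur's test then gives $\rho^*(U)\le U$. To go further, put
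\[
M_Uf(s)=\sup_\kappa\,\langle\kappa,|f|\rangle,
\]
where $\kappa$ ranges over the admissible Gaussians with mean $s$. Norms without a subscript are $L^2$ norms or $L^2$ operator norms.

\begin{prop}[Reduction to a maximal operator]\label{prop:red}
The expected size of the $n$th generation descending from one case lies between two positive multiples of $(b\rho(\upsilon))^n$. Hence outbreaks have finite expected size if and only if $b\rho(\upsilon)<1$. Moreover, $\rho^*(U)=\|M_U\|^2$, and the supremum is unchanged if we require $R=1$ (proved in Appendix~\ref{app:red}).
\end{prop}

\section{Methodology}
\label{sec:method}

\subsection{Background: Kakeya maximal operators}

Write $e_\alpha=(\cos\alpha,\sin\alpha)$ and $e_\alpha^\perp=e_{\alpha+\pi/2}$. A \emph{needle average} with length $\ell$, width $\delta$ and direction $\alpha$ is
\begin{equation}\label{eq:needle}
\cA f(x)=\iint f(x+\ell re_\alpha+\delta ye_\alpha^\perp)\,p(r)h(y)\,dr\,dy .
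\end{equation}
We consider three classes of profiles:
(a) \emph{Gaussians}, where $p=h=g$ is the standard normal density;
(b) \emph{centered rectangles}, where $p=h=\frac12\bm1_{[-1,1]}$;
(c) \emph{uncentered rectangles}, where $p$ and $h$ are indicators of any closed unit intervals containing $0$.
Let $\bar p$ be the pointwise supremum of the profiles $p$ in the class, namely $g$, $\frac12\bm1_{[-1,1]}$ or $\bm1_{[-1,1]}$. Put
\[
p_1=\bar p(1),\qquad p_2=\int_0^\infty r\,\bar p(r)^2\,dr,\qquad \Lambda=\log U.
\]
For each class, take the supremum of $\cA|f|$ over all directions, all profiles in the class, and one of three families of sizes:
\[
M_U^{\rm one}:\ \ell=1,\ \delta=1/U;\qquad
M_U^{\rm area}:\ \ell\delta=1,\ 1\le\ell/\delta\le U;\qquad
M_U^{\rm all}:\ \ell/\delta=U .
\]
For rectangles, $M_U^{\rm one}$ is C\'ordoba's operator, also called the Nikodym maximal operator, and $M_U^{\rm all}$ is Str\"omberg's. For Gaussians, $M_U^{\rm area}=M_U$.

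\subsection{Asymptotically exact norms}

\begin{prop}[Norms of the maximal operators]\label{prop:max}
In each of the three classes, as $U\to\infty$,
\[
\|M_U^{\rm one}\|^2=(4p_2+o(1))\Lambda,\qquad
\|M_U^{\rm area}\|\le\frac{2\sqrt2}{\pi}\,p_1\Lambda+O(1),\qquad
\|M_U^{\rm all}\|\le2p_1\Lambda+O(1).
\]
The last two bounds are equalities up to $O(1)$ for Gaussians, and up to $O(\log\Lambda)$ for rectangles (proved in Appendices~\ref{app:upper} and~\ref{app:lower}).
\end{prop}

\begin{table}[h]
\caption{Leading terms of the $L^2$ operator norms, with $\Lambda=\log U$.}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline\hline
Class & One size & Equal area & All sizes\\
\hline
Gaussians & $\sqrt{\Lambda/\pi}$ & $2\Lambda/\sqrt{e\pi^3}$ & $\Lambda\sqrt{2/(e\pi)}$\\
Centered rectangles & $\sqrt{\Lambda/2}$ & $\sqrt2\,\Lambda/\pi$ & $\Lambda$\\
Uncentered rectangles & $\sqrt{2\Lambda}$ & $2\sqrt2\,\Lambda/\pi$ & $2\Lambda$\\
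\hline\hline
\end{tabular}
\end{table}

\begin{remark}
The proof has three steps. First, each profile lies below the Cauchy profile $2p_1/(1+r^2)$, and $\bar p$ touches it at $r=1$. The Cauchy profile is a scale mixture of Gaussians, so the Cauchy--Schwarz inequality replaces the supremum over lengths by a square function. Second, an angular Fourier series removes the supremum over directions. Third, what remains is a one-dimensional operator in the logarithm of the scale, which integrates from $\log\delta$ to $\log\ell$. For equal areas this is a Volterra operator, whose norm supplies the factor $1/\pi$. Radial test functions lead to the same operator.
\end{remark}

\section{The worst-case reproduction number}
\label{sec:main}

The \emph{common-focus field} has $R=1$ and $\tau_z\bm\psi_s=s$ on the disc $|s|\le\tau_zc$, in the original units. Every ellipse then has one focus at the center of the disc. In our units,
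\begin{equation}\label{eq:focus}
\Sigma_s=\delta_s^2I+ss^\top,\qquad\delta_s^2(\delta_s^2+|s|^2)=1,\qquad|s|^2\le U-1/U .
\end{equation}

\begin{prop}[Strong anisotropy]\label{prop:strong}
As $U\to\infty$,
\[
\rho^*(U)=\frac{4}{e\pi^3}\log^2U+O(\log U).
\]
The same formula holds for $\rho(\upsilon)$ when $\upsilon$ is the kernel of the common-focus field (proved in Appendix~\ref{app:main}).
\end{prop}

\begin{prop}[Weak anisotropy]\label{prop:weak}
Let $\varepsilon=U-1$ and $\mu=\max_{y>0}y^2/(e^y-1)=0.6476\ldots$. For $0\le\varepsilon<1/\sqrt2$,
\begin{equation}\label{eq:weak}
\rho^*(U)\le1+\left(\frac{\sqrt\mu}{2}\,\varepsilon+\frac{5\varepsilon^2}{4(1-\sqrt2\,\varepsilon)}\right)^2 .
\end{equation}
As $\varepsilon\to0$, we also have $\rho^*(U)\ge1+2\mu\pi^{-2}\varepsilon^2-O(\varepsilon^3)$ (proved in Appendix~\ref{app:main}).
\end{prop}

\begin{remark}
Since $\rho^*$ is finite and nondecreasing, the two propositions show that $(\rho^*(U)-1)/\log^2U$ lies between two positive constants for all $U>1$. The ratio tends to $0.0474\ldots$ as $U\to\infty$, and its limit points as $U\to1$ lie in $[0.131,0.162]$. The asymptotically extremal focus map is linear, so restricting the networks to smooth outputs does not lower the leading constant. By Table 1, dropping the area constraint at axis ratio $U$ multiplies that constant by $\pi^2/2$.
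\end{remark}

\section{Case study: the Cali model}
\label{sec:cali}

Dong et al.\ (2023) use $A=0.35$ and $c=0.1$, so that $U<1.046$. The bound $\rho^*(U)\le U$ allows the learned ellipses to raise the reproduction number by $4.6\%$. Inequality~\eqref{eq:weak} gives $\rho^*(U)<1.00046$, which is an excess one hundred times smaller. Their model is therefore subcritical whenever $b\le0.9995$, regardless of the network weights, the number of components and the shape of the city.

Doubling $c$ to $0.2$ gives $U<1.2$ and $\rho^*(U)<1.023$. These bounds concern the epidemic threshold only. The accuracy of the likelihood approximation is a separate constraint on $c$.

\section{Conclusions}
\label{sec:end}

Fixing the area of the ellipses does not fix the reproduction number, but it limits the excess to order $\log^2U$. The effect is negligible at the anisotropy used for Cali. At strong anisotropy, it is asymptotically largest when all ellipses point to a single hub. The same analysis gives the leading constants in the planar Kakeya maximal inequalities.

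Two refinements remain open. We have not determined the exact coefficient of $(U-1)^2$ in Proposition~\ref{prop:weak}. For rectangles, we do not know whether the $\log\log U$ loss in the lower bounds of Proposition~\ref{prop:max} is real.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barrionuevo, J. (1996). A note on the Kakeya maximal operator. \emph{Math. Res. Lett.}, 3:61--65.

Barrionuevo, J. and Oliveira, L. (2008). A note on maximal averages in the plane. arXiv:0810.0911.

Bourgain, J. (1991). Besicovitch type maximal operators and applications to Fourier analysis. \emph{Geom. Funct. Anal.}, 1:147--187.

Calder\'on, A. P. and Zygmund, A. (1955). On a problem of Mihlin. \emph{Trans. Amer. Math. Soc.}, 78:209--224.

C\'ordoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22.

Diekmann, O., Heesterbeek, J. A. P., and Metz, J. A. J. (1990). On the definition and the computation of the basic reproduction ratio $R_0$ in models for infectious diseases in heterogeneous populations. \emph{J. Math. Biol.}, 28:365--382.

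Dong, Z., Zhu, S., Xie, Y., Mateu, J., and Rodr\'iguez-Cort\'es, F. J. (2023). Non-stationary spatio-temporal point process modeling for high-resolution COVID-19 data. \emph{J. R. Stat. Soc. Ser. C}, 72:368--386. arXiv:2109.09029.

Grafakos, L. and Montgomery-Smith, S. (1997). Best constants for uncentred maximal functions. \emph{Bull. London Math. Soc.}, 29:60--64.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503.

Higdon, D., Swall, J., and Kern, J. (1999). Non-stationary spatial modeling. In \emph{Bayesian Statistics 6}, pages 761--768.

Katz, N. H. (1999). Maximal operators over arbitrary sets of directions. \emph{Duke Math. J.}, 97:67--79.

Liu, H., Chen, Y., and Zhang, A. (2027). Planar Kakeya averages and the distribution of midpoints. arXiv:2612.50599.

Nagel, A., Stein, E. M., and Wainger, S. (1978). Differentiation in lacunary directions. \emph{Proc. Natl. Acad. Sci. USA}, 75:1060--1062.

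Orponen, T. and Roy, H. (2026). Nikod\'ym maximal function with restricted directions. arXiv:2601.19631.

Str\"omberg, J.-O. (1978). Maximal functions associated to rectangles with uniformly distributed directions. \emph{Ann. of Math.}, 107:399--402.
\par}

\appendix

\section{Derivation of the reduction to a maximal operator}
\label{app:red}

The expected size of generation $n$, starting from a case at $s$, is $b^nK^n1(s)$. The operator $K$ is compact and positive semidefinite, and its kernel is nonnegative. Thus $\rho(\upsilon)$ is an eigenvalue with a nonnegative eigenfunction. The kernel lies between two positive constants on $\cS\times\cS$, so the eigenfunction also lies between two positive constants. Comparing it with the function $1$ proves the first assertion.

Define $T:L^2(\R^2)\to L^2(\cS)$ by $Tf(s)=\langle\phi_s,f\rangle$. Then $K=TT^*$, so $\rho(\upsilon)=\|T\|^2$. Since $|Tf|\le M_Uf$, we get $\rho^*(U)\le\|M_U\|^2$.

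Conversely, fix $f\ge0$, $0<\sigma<1$ and a dense sequence of admissible covariances. At each $s$, choose the first one with $\langle\kappa_s,f\rangle\ge\sigma M_Uf(s)$. This is a measurable field with $R=1$. Letting $\cS$ increase to $\R^2$ and $\sigma$ to $1$ gives the reverse inequality. \qed

\section{Proof of the upper bounds in Section~\ref{sec:method}}
\label{app:upper}

Each needle average at a point is a continuous functional on $L^2$. By Fatou's lemma, it suffices to treat a Schwartz function $f\ge0$ with $\|f\|=1$. We use $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We write $f^*$ for the Hardy--Littlewood maximal function, and recall that $\|f^*\|\le C$ and that convolution with any $L^1$-normalized dilate of $(1+|x|)^{-3}$ is bounded pointwise by $Cf^*$.

Fix an even Schwartz function $G\ge0$ on $\R$. Constants $C$ depend only on $G$. Define
\[
B_{\alpha,t,u}f(x)=\int_\R\int_0^1f(x+e^tre_\alpha+e^uye_\alpha^\perp)\,G(r)\,dy\,dr,
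\qquad B_{t,u}f=\sup_\alpha B_{\alpha,t,u}f .
\]
Let $\gamma(r)=rG(r)$. For integers $n\ne0$, let $Q_{n,t}$ be the Fourier multiplier operator with symbol $\gamma(2|n|e^{-t}/|\xi|)\,e^{2in\arg\xi}$. Put
\[
F_{t,L}=\sum_{1\le|n|\le e^L}\frac{|Q_{n,t}f|}{|n|},\qquad
\omega(\lambda)=\min(\lambda,1/\lambda)^{1/2}.
\]
In particular, $F_{t,L}=0$ for $L<0$.

\subsection{The supremum over directions}

\begin{lemma}\label{lem:one}
For $t\in\R$ and $L\ge0$, there is a function $E_{t,L}\ge0$ such that
\begin{gather}
B_{t,u}f\le F_{t,L}+Cf^*+E_{t,L}\qquad\text{for }t-L-1\le u\le t-L,\label{eq:one}\\
\|E_{t,L}\|^2+\|F_{t,L}-F_{t,L-1}\|^2\le C\int\big[\omega(e^t|\xi|)+\omega(e^{t-L}|\xi|)\big]|\hat f(\xi)|^2d\xi.\label{eq:err}
\end{gather}
\end{lemma}

\begin{proof}
By scaling, assume $t=0$. Write $N=e^L$, $\lambda=|\xi|$ and $\theta=\arg\xi-\alpha-\pi/2$. The bound for $F_{0,L}-F_{0,L-1}$ follows from Plancherel's theorem, since $\sum_{N/e<|n|\le N}1/|n|\le C$ and $\gamma(2|n|/\lambda)^2\le C\omega(\lambda/N)$ for these $n$.

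The symbol of $B_{\alpha,0,u}$ is $\hat G(\lambda\sin\theta)\,\eta(e^u\lambda\cos\theta)$, where $\eta(z)=\int_0^1e^{iyz}dy$. Let $\Gamma$ be the operator with symbol $e^{-\lambda^2/2}$. Since $u\le0$, the kernel of $B_{\alpha,0,u}\Gamma$ is at most $C(1+|x|)^{-3}$. Hence $B_{\alpha,0,u}\Gamma f\le Cf^*$. Let $W_\alpha$ be the operator with symbol
\[
D=\sum_{1\le|n|\le N}\frac2\lambda\,G\Big(\frac{2n}{\lambda}\Big)e^{2in\theta}.
\]
The $n$th coefficient equals $\gamma(2|n|/\lambda)/|n|$, so $|W_\alpha f|\le F_{0,L}$. Therefore \eqref{eq:one} holds with
\[
E_{0,L}=\sup_{\alpha,u}\big|B_{\alpha,0,u}(f-\Gamma f)-W_\alpha f\big|.
\]
The operator inside the supremum has symbol $m-D$, where
\[
m=\hat G(\lambda\sin\theta)\,\eta(e^u\lambda\cos\theta)\,(1-e^{-\lambda^2/2}).
\]

Let $f_k$ be the part of $f$ with frequencies $e^k\le\lambda<e^{k+1}$, for $k\in\mathbb Z$. We claim that the supremum formed with $f_k$ has norm at most $C\epsilon_k\|f_k\|$, where $\epsilon_k=\omega(e^k)+\omega(e^k/N)$. Since $\sum_k\epsilon_k\le C$, the claim gives
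\[
\|E_{0,L}\|^2\le C\Big(\sum_k\epsilon_k\|f_k\|\Big)^2\le C\sum_k\epsilon_k\|f_k\|^2,
\]
which is \eqref{eq:err}.

To prove the claim, recall that $\sup|v|^2\le C(P\int|v|^2+P^{-1}\int|v'|^2)$ for $P\ge1$, on the circle or on a unit interval. Apply this in $\alpha$ and in $u$, and then use Plancherel's theorem. For any smooth symbol $m'(\lambda,\theta,u)$, the corresponding supremum formed with $f_k$ has norm at most $C[m']\,\|f_k\|$, where
\[
[m']=\sup_{\lambda,u}\ \max_{i,j\in\{0,1\}}\lambda_1^{1/2-i}\lambda_2^{1/2-j}\,\|\partial_\theta^i\partial_u^jm'\|_{L^2(d\theta)},
\qquad\lambda_1=1+\lambda,\quad\lambda_2=1+\lambda/N,
\]
and $\lambda$ runs over the $k$th band. We will also use
\begin{equation}\label{eq:G}
\|\partial_\theta^i\hat G(\lambda\sin\theta)\|_{L^2(d\theta)}\le C\lambda^{i-1/2}\qquad(\lambda\ge1,\ i=0,1).
\end{equation}

\emph{Case $e^k\le1$.} Here $\lambda_1,\lambda_2\le C$. The symbols $m$ and $D$ and the derivatives that occur are $O(\lambda)$. Thus $[m-D]\le Ce^k$.

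\emph{Case $1<e^k\le N$.} Here $\lambda_1\asymp\lambda$ and $\lambda_2\le C$. Poisson summation gives
\[
\Pi:=\sum_{l\in\mathbb Z}\hat G(\lambda(\theta+l\pi))=\sum_{n\in\mathbb Z}\frac2\lambda\,G\Big(\frac{2n}{\lambda}\Big)e^{2in\theta}.
\]
Split $m-D$ into $m_1=m-\hat G(\lambda\sin\theta)$, $m_2=\hat G(\lambda\sin\theta)-\Pi$ and $m_3=\Pi-D$.

The symbol $m_1$ is $\hat G(\lambda\sin\theta)$ times a factor that is $O(\lambda/N+1/\lambda)$, together with the derivatives that occur. By \eqref{eq:G}, $[m_1]\le C(e^k/N+e^{-k})$.

The symbol $m_2$ is $\pi$-periodic in $\theta$. For $|\theta|\le\pi/2$, the mean value theorem gives
\[
|\hat G(\lambda\sin\theta)-\hat G(\lambda\theta)|\le C\lambda|\theta|^3(1+\lambda|\theta|)^{-3}\le C\lambda^{-2}.
\]
The $\theta$-derivative of this difference is at most
\[
C\lambda\theta^2(1+\lambda|\theta|)^{-2}+C\lambda^2|\theta|^3(1+\lambda|\theta|)^{-3}\le C/\lambda.
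\]
The terms of $\Pi$ with $l\ne0$ and their derivatives sum to $O(\lambda^{-2})$. Hence $[m_2]\le Ce^{-3k/2}$.

The symbol $m_3$ contains only the modes $n=0$ and $|n|>N$. By Parseval's identity and the bound $(1+r^2)G(2r)^2\le Cr^{-2}$,
\[
[m_3]^2\le Ce^{-k}+Ce^k\sum_{|n|>N}n^{-2}\le C(e^{-k}+e^k/N).
\]

\emph{Case $e^k>N$.} We treat $D$ and $m$ separately. The symbol $D$ has at most $2N$ terms, each of size $O(e^{-k})$. Hence $\|\sup_\alpha|W_\alpha f_k|\|\le CNe^{-k}\|f_k\|$.

For $m$, note that $\eta$, $\eta'$ and $\eta''$ are $O(1/(1+|z|))$. Where $|\sin\theta|\le1/2$, we have $|e^u\lambda\cos\theta|\asymp\lambda_2$, and so
\[
|\partial_\theta^i\partial_u^j\,\eta(e^u\lambda\cos\theta)|\le C\lambda_2^{i+j-1}\le C\lambda_1^i\lambda_2^{j-1}.
\]
Where $|\sin\theta|>1/2$, the symbol $m$ and its derivatives are $O(\lambda^{-4})$. With \eqref{eq:G}, this gives $[m]\le C(Ne^{-k})^{1/2}$.

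In each case the bound is at most $C\epsilon_k$, which proves the claim.
\end{proof}

\subsection{Changing the width}

Let $a(t)$ be either $-t$ or $t-\Lambda$. These give the logarithmic width at length $e^t$ in the equal-area and all-sizes families, respectively. Put $L(t)=t-a(t)$ and $F(t)=F_{t,L(t)}$.

\begin{lemma}\label{lem:width}
There are functions $\cR(t)\ge0$ with $\sup_t\|\cR(t)\|^2+\int\|\cR(t)\|^2dt\le C$ such that, for all $t,u\in\R$,
\[
B_{t,u}f\le F(t)+C(1+e^{u-t})f^*+(2+|u-a(t)|)^2\,\cR(t).
\]
\end{lemma}

\begin{proof}
For $i\in\mathbb Z$, put
\[
\cR_i(t)=E_{t,L(t)-i}+F_{t,L(t)-i}-F_{t,L(t)-i-1}
\]
if $L(t)\ge i$, and $\cR_i(t)=0$ otherwise. The functions $\omega(e^t|\xi|)$ and $\omega(e^{a(t)+i}|\xi|)$ are at most $1$, and each has integral $4$ in $t$. By \eqref{eq:err}, the stated norm bounds hold for $\cR_i$, uniformly in $i$. They therefore hold for $\cR=\sum_i(1+|i|)^{-2}\cR_i$.

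If $u>t-1$, the kernel of $B_{\alpha,t,u}$ is at most $Ce^{u-t}e^{-2u}(1+e^{-u}|x|)^{-3}$. Thus $B_{t,u}f\le Ce^{u-t}f^*$.

Otherwise, choose $j\in\mathbb Z$ with $j-1\le u-a(t)\le j$. Then $L(t)-j\ge0$. Lemma~\ref{lem:one} and telescoping give
\[
B_{t,u}f\le F(t)+Cf^*+\sum_{|i|\le|j|}\cR_i(t).
\]
The last sum is at most $(1+|j|)^2\cR(t)$, and $|j|\le1+|u-a(t)|$.
\end{proof}

Every transverse profile $h$ is the density of $Y\zeta$, where $Y$ is uniform on $[0,1]$ and $\zeta$ is independent of $Y$. This is Khinchin's representation of a unimodal density. For $h=g$, the variable $\zeta$ has density $z^2g(z)$. For centered rectangles, $\zeta=\pm1$ with equal probabilities. For $h=\bm1_{[-v,1-v]}$, it equals $-v$ with probability $v$ and $1-v$ otherwise. In all cases,
\begin{equation}\label{eq:zeta}
\mathbb E|\zeta|+\mathbb E\log^2|\zeta|\le C.
\end{equation}
Since $G$ is even, a negative value of $\zeta$ only replaces $\alpha$ by $\alpha+\pi$.

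\subsection{The main term}

Define
\[
\Phi(\tau)^2=(2\pi)^{-2}\int\gamma(2e^{-\tau}/|\xi|)^2\,|\hat f(\xi)|^2d\xi .
\]
Then $\|Q_{n,t}f\|=\Phi(t-\log|n|)$, and Fubini's theorem gives
\begin{equation}\label{eq:Phi}
\|\Phi\|^2=\int_0^\infty rG(r)^2dr .
\end{equation}
The function $\Phi$ is bounded and Lipschitz. Its derivative is dominated by the same expression with $r\gamma'(r)$ in place of $\gamma(r)$, so $\|\Phi'\|\le C$.

For $n\ge2$, the interval $I_n=[t-\log n,\,t-\log(n-1)]$ has length at least $1/n$, and $1/n\le e^{\tau-t}$ on it. Thus
\[
\frac1n\,\Phi(t-\log n)\le\int_{I_n}\big(\Phi(\tau)+e^{\tau-t}|\Phi'(\tau)|\big)d\tau .
\]
Summing over $n$ gives, whenever $L(t)\ge0$,
\begin{equation}\label{eq:main}
\|F(t)\|\le2\,\cV\Phi(t)+\chi(t),\qquad\text{where}\quad\cV\Phi(t)=\int_{a(t)}^t\Phi(\tau)\,d\tau .
\end{equation}
Here $\chi(t)=2\Phi(t)+2\int_{-\infty}^te^{\tau-t}|\Phi'(\tau)|\,d\tau$ has norm at most $C$ in both $L^2$ and $L^\infty$. In particular,
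\begin{equation}\label{eq:point}
\|F(t)\|\le2\sqrt{L(t)}\,\|\Phi\|+C.
\end{equation}

Let $J$ be the range of $\log\ell$, and regard $\cV$ as a map from $L^2(\R)$ to $L^2(J)$. For all sizes, $J=\R$ and $\cV$ is convolution with $\bm1_{[0,\Lambda]}$. For equal areas, $J=[0,H]$ with $H=\Lambda/2$, and
\[
\cV\Phi(t)=\int_0^t\big(\Phi(\tau)+\Phi(-\tau)\big)d\tau.
\]
The Volterra operator on $[0,H]$ has norm $2H/\pi$, with maximizer $\cos(\pi\tau/2H)$. Hence
\begin{equation}\label{eq:V}
\|\cV\|=\Lambda\quad\text{(all sizes)},\qquad\|\cV\|=\frac{2\sqrt2H}{\pi}=\frac{\sqrt2\,\Lambda}{\pi}\quad\text{(equal areas)}.
\end{equation}

\subsection{Completion of the upper bounds}

\paragraph{One size.}
Choose $G\ge\bar p$ and $a(t)=t-\Lambda$. Every needle satisfies $\cA f\le\mathbb E\,B_{0,-\Lambda+\log|\zeta|}f$. By Lemma~\ref{lem:width} and \eqref{eq:zeta},
\[
M_U^{\rm one}f\le F(0)+Cf^*+C\cR(0).
\]
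By \eqref{eq:point}, the norm of this function is at most $2\sqrt\Lambda\,\|\Phi\|+C$. We can choose $G$ so that \eqref{eq:Phi} is arbitrarily close to $p_2$. Hence $\limsup\|M_U^{\rm one}\|^2/\Lambda\le4p_2$.

\paragraph{The supremum over lengths.}
For the other two families, take $G=g$, so that $\|\Phi\|^2=1/(4\pi)$. In all three classes,
\[
p(r)\le\frac{2p_1}{1+r^2}.
\]
For rectangles this is immediate. For Gaussians it is the inequality $ze^{1-z}\le1$ at $z=(1+r^2)/2$.

Put $g_t(r)=e^{-t}g(e^{-t}r)$ and $\beta(t)=4\pi g_t(1)$. The substitution $z=e^{-2t}$ gives
\[
\int_\R\beta(t)g_t(r)\,dt=\frac{2}{1+r^2}.
\]
Setting $r=1$ shows that $\|\beta\|^2=4\pi$. Also, $\beta(t)\le Ce^{-|t|}$ and $\int\beta(t)e^{-t}dt<\infty$.

A needle with length $e^{t_0}$ and width $e^{a(t_0)}$, where $t_0\in J$, therefore satisfies
\[
\cA f\le p_1\int\beta(t-t_0)\;\mathbb E\,B_{t,\,a(t_0)+\log|\zeta|}f\;dt .
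\]
For $u=a(t_0)+\log|\zeta|$, we have $e^{u-t}\le|\zeta|e^{t_0-t}$ and $|u-a(t)|\le|t-t_0|+\big|\log|\zeta|\big|$. Lemma~\ref{lem:width}, \eqref{eq:zeta} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sq}
\cA f\le p_1\int\beta(t-t_0)F(t)\,dt+Cf^*+C\Big(\int\cR(t)^2dt\Big)^{1/2}.
\end{equation}
The last two terms do not depend on the needle, and their norms are at most $C$. Moreover, \eqref{eq:main} gives
\begin{equation}\label{eq:F}
\Big(4\pi\int_J\|F(t)\|^2dt\Big)^{1/2}\le2\|\cV\|+C.
\end{equation}

\paragraph{All sizes.}
The first integral in \eqref{eq:sq} is at most $(4\pi\int F(t)^2dt)^{1/2}$. By \eqref{eq:V} and \eqref{eq:F}, $\|M_U^{\rm all}\|\le2p_1\Lambda+C$.

\paragraph{Equal areas.}
Now $F(t)=0$ for $t<0$, but we must control the range $t>H$. Write the first integral in \eqref{eq:sq} as $X_1+X_2$, where $X_1$ comes from $0\le t\le H$ and $X_2$ from $t>H$. Put $Z=\int e^{-|t-H|}F(t)\,dt$. Since $t_0\le H$,
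\[
X_2\le Ce^{-(H-t_0)}Z,\qquad X_1+X_2\le Ce^{H-t_0}Z .
\]
Consequently,
\[
(X_1+X_2)^2\le X_1^2+2X_2(X_1+X_2)\le4\pi\int_0^HF(t)^2dt+CZ^2 .
\]
The right side does not depend on $t_0$, and \eqref{eq:point} gives $\|Z\|^2\le C(1+\Lambda)$. By \eqref{eq:F}, the integral of the right side over the plane is at most
\[
(2\|\cV\|+C)^2+C(1+\Lambda)\le(2\|\cV\|+C')^2,
\]
where we used \eqref{eq:V}. Thus $\|M_U^{\rm area}\|\le2p_1\|\cV\|+C$, as claimed. \qed

\section{Proof of the lower bounds in Section~\ref{sec:method}}
\label{app:lower}

Take $f(x)=\varphi(\log|x|)/|x|$ with $\varphi\ge0$, so that $\|f\|^2=2\pi\|\varphi\|^2$. At each $x\ne0$, use the direction $e_\alpha=-x/|x|$. For uncentered rectangles, use $p=\bm1_{[0,1]}$ and $h=\bm1_{[-1/2,1/2]}$. Then $p=\bar p$ on $[0,\infty)$ in every class.

In coordinates $(z_1,z_2)$ along $e_\alpha$ and $e_\alpha^\perp$, the needle at $x$ has density
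\[
\frac1{\ell\delta}\,p\Big(\frac{|x|+z_1}{\ell}\Big)\,h\Big(\frac{z_2}{\delta}\Big).
\]
Polar coordinates give $\cA f(x)=\int\varphi(\tau)k(\tau)\,d\tau$, where $k(\tau)$ is the integral of this density over the circle $|z|=e^\tau$ with respect to arc length. On each of the half circles $\pm z_1>0$, arc length dominates $dz_2$. Hence
\begin{equation}\label{eq:k}
k(\tau)\ge\frac2\ell\,\inf_{|z_1|\le e^\tau}p\Big(\frac{|x|+z_1}{\ell}\Big)\int_{|y|\le e^\tau/\delta}h(y)\,dy .
\end{equation}
We compute the norm of $\cA f$ using $dx=|x|^2\,d\log|x|\,d\arg x$. Since $\cV$ has a nonnegative kernel, nonnegative $\varphi$ suffice to approach its norm.

\paragraph{Gaussians.}
Suppose that, for $|x|=e^t$ with $t\in J$, the needle satisfies
\begin{equation}\label{eq:choice}
e^t\le\ell\le e^t+\delta,\qquad\delta\le e^{a(t)}.
\end{equation}
The function $g$ is Lipschitz, and $\int_{|y|>v}g\le1/v$. Thus, for $a(t)\le\tau\le t$, inequality \eqref{eq:k} gives
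\[
|x|\,k(\tau)\ge2p_1-C\big(e^{-|t-\tau|}+e^{-|a(t)-\tau|}\big).
\]
The kernel in parentheses defines an operator of norm at most $4$. Therefore
\begin{equation}\label{eq:low}
\sup_\varphi\frac{\|\cA f\|_{L^2(\log|x|\in J)}}{\|f\|}\ge2p_1\|\cV\|-C.
\end{equation}
Taking $\ell=e^t$ and $\delta=e^{a(t)}$ proves the lower bounds for equal areas and for all sizes.

\paragraph{Rectangles.}
Let $\Lambda\ge1$. For $t\in J$, use $\ell=e^t$ and $\delta=e^{a(t)}$ at the points with $|x|=\ell\Lambda/(\Lambda+1)$. For $a(t)\le\tau\le t-\log(1+\Lambda)$, inequality \eqref{eq:k} gives
\[
|x|\,k(\tau)\ge\frac{2p_1\Lambda}{\Lambda+1}.
\]
Removing the strip $t-\log(1+\Lambda)<\tau\le t$ from the kernel of $\cV$ changes its norm by at most $\log(1+\Lambda)$. The maximal operator therefore has norm at least $2p_1\|\cV\|-C\log(1+\Lambda)$.

\paragraph{One size.}
Take $\varphi=\bm1_{[-\Lambda,0]}$, so that $\|f\|^2=2\pi\Lambda$. Fix $x$ with $0<|x|\ne1$. By \eqref{eq:k}, $k(\tau)\ge2\bar p(|x|)-o(1)$ uniformly for $-\Lambda+\sqrt\Lambda\le\tau\le-\sqrt\Lambda$. Thus
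\[
\liminf M_U^{\rm one}f(x)/\Lambda\ge2\bar p(|x|).
\]
Fatou's lemma gives $\liminf\|M_U^{\rm one}f\|^2/\Lambda^2\ge8\pi p_2$. Dividing by $\|f\|^2/\Lambda=2\pi$ completes the proof of Proposition~\ref{prop:max}. \qed

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{Strong anisotropy}

For Gaussians, $p_1=(2\pi e)^{-1/2}$. Propositions~\ref{prop:red} and~\ref{prop:max} give
\[
\sqrt{\rho^*(U)}=\frac{2\Lambda}{\sqrt{e\pi^3}}+O(1),
\]
which is the stated formula.

Now consider the field \eqref{eq:focus}, with $U>e^2$. Its disc contains all $s$ with $|s|=e^t$ and $0\le t\le H-1$. At such a point, the needle is radial, with
\[
\ell=(e^{2t}+\delta_s^2)^{1/2},\qquad\delta_s=1/\ell\le e^{-t}.
\]
So \eqref{eq:choice} holds with $a(t)=-t$. Applying \eqref{eq:low} with $J=[0,H-1]$ gives
\[
\sqrt{\rho(\upsilon)}=\|T\|\ge2p_1\cdot\frac{2\sqrt2(H-1)}{\pi}-C=\frac{2\Lambda}{\sqrt{e\pi^3}}-O(1).\qed
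\]

\subsection{Weak anisotropy}

\paragraph{Upper bound.}
Let $f\ge0$ with $\|f\|=1$. Let $v$ be its convolution with the standard bivariate normal density, and put
\[
q^2=1-\|v\|^2=(2\pi)^{-2}\int(1-e^{-|\xi|^2})|\hat f|^2d\xi.
\]
Write an admissible covariance as $I+S$. The eigenvalues of $S$ lie in $[-\varepsilon,\varepsilon]$, so its Frobenius norm is at most $\sqrt2\,\varepsilon$. The corresponding Gaussian average of $f$ equals
\[
v+\sum_{k\ge1}\frac1{2^kk!}\Big(\sum_{i,j}S_{ij}\partial_i\partial_j\Big)^kv .
\]
The series converges pointwise, because its Fourier transform is dominated by the integrable function $e^{-(1-\varepsilon)|\xi|^2/2}|\hat f|$.

The $k$th term is at most $(\sqrt2\,\varepsilon)^k|\nabla^{2k}v|/(2^kk!)$, where $|\nabla^{2k}v|$ is the Frobenius norm of the tensor of derivatives. This bound does not depend on $S$. By Plancherel's theorem,
\[
\big\||\nabla^{2k}v|\big\|^2\le q^2\sup_{y>0}\frac{y^{2k}}{e^y-1}\le(2k)!\,q^2 .
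\]
For $k\ge2$, we have $\sqrt{(2k)!}/(2^kk!)\le\sqrt{3/8}<5/8$. The terms with $k\ge2$ are thus dominated by one function of norm at most $5\varepsilon^2q/(4(1-\sqrt2\,\varepsilon))$.

For $k=1$, let $I+S$ have eigenvalues $e^{\pm\sigma}$, with $0\le\sigma\le\Lambda$, and major axis $e_\alpha$. Then
\[
\sum_{i,j}S_{ij}\partial_i\partial_jv=(\cosh\sigma-1)\Delta v+\sinh\sigma\;\mathrm{Re}\big[e^{-2\mathrm i\alpha}(\partial_1+\mathrm i\partial_2)^2v\big].
\]
Both $\Delta v$ and $(\partial_1+\mathrm i\partial_2)^2v$ have norm at most $\sqrt\mu\,q$, and $\cosh\Lambda-1+\sinh\Lambda=\varepsilon$. So the supremum of the term with $k=1$ has norm at most $\sqrt\mu\,\varepsilon q/2$.

Let $d$ be the quantity in parentheses in \eqref{eq:weak}. We have shown that $\|M_Uf\|\le\|v\|+dq$. Since $\|v\|^2+q^2=1$, this is at most $\sqrt{1+d^2}$.

\paragraph{Lower bound.}
Take $f(x)=1+z\cos(\sqrt y\,x_1)$ with $0<z<1$. Use the covariance $\mathrm{diag}(1/U,U)$ where the cosine is positive, and $\mathrm{diag}(U,1/U)$ elsewhere. These two averages multiply the cosine by $q_+=e^{-y/(2U)}$ and $q_-=e^{-yU/2}$, respectively.

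Truncate $f$ to a large disc and let its radius tend to infinity. The ratio of squared norms tends to the ratio of mean squares over a period, so
\[
\rho^*(U)\ge\frac{1+\frac{2z}{\pi}(q_+-q_-)+\frac{z^2}{4}(q_+^2+q_-^2)}{1+z^2/2}.
\]
Here $q_+-q_-=ye^{-y/2}\varepsilon+O(\varepsilon^2)$ and $q_\pm^2=e^{-y}+O(\varepsilon)$. With $z=2\varepsilon ye^{-y/2}/(\pi(1-e^{-y}))$, the right side equals
\[
1+\frac{2}{\pi^2}\,\frac{y^2}{e^y-1}\,\varepsilon^2+O(\varepsilon^3).
\]
Choosing $y$ to attain the maximum $\mu$ completes the proof. \qed

\end{document}
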